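\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Optimal Search with a Finite Cue Supply:\\ Asymptotic Solution of the One-Dimensional Feedback Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A self-repelling searcher with a finite supply of cue must decide where and when to spend it. We solve this control problem, to leading order in the system size, for a lattice walk that travels from a reflecting boundary to a target at distance $L$ and may deposit on its current site any amount, chosen from its whole history. For a supply $rL$ and any bounded landscape, the minimal mean first-passage time is a Kramers sum in which every term is minimized separately, each with the entire supply. In a flat landscape it is asymptotic to $2E_3(2r)L^2$, where $E_3$ is an exponential integral. The prefactor decays as $e^{-2r}/r$, whereas the best first-visit protocols were found to give $e^{-r}$. A single protocol is optimal for all target positions of order $L$, which also solves the problem for a random target. At fixed $r$, every asymptotically optimal protocol consumes on average a vanishing fraction of its supply, and ours holds the supply back for rare retreats. In a flat landscape with exits at distance $L$ on both sides, the optimal time for a supply $R\le L$ is instead $L^2/(1+R)$, up to logarithmic factors.
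\end{abstract}

\maketitle

A searcher that is repelled by its own trail can reach a target sooner than one that leaves none. Together with intermittency \cite{Benichou2011}, resetting \cite{Evans2020} and internal memory \cite{MeyerRieger2021}, this is one of the basic ways of accelerating a random search, and it is also the principle behind metadynamics \cite{Laio2002}. A trail, however, consumes material. Meyer recently asked how a fixed supply of it should be allocated \cite{Meyer2026,Meyer2026A}. For a variant of the true self-avoiding walk \cite{Amit1983} on a segment of length $L$ with a supply $rL$, these works optimize the protocols that leave a predetermined amount on each site at the first visit. The resulting mean first-passage time (MFPT) falls as $e^{-r}$, and the supply is used up by the time of arrival.

A searcher that knows its trajectory has many more options, since it can react to its own setbacks. The resulting control problem has the whole cue field as its state. This sets it apart from classical finite-fuel control \cite{Benes1980}, and from the optimization of fixed potentials or rates \cite{Palyulin2012,Liang2026}. To our knowledge, neither its value nor a lower bound reflecting the finite supply was known. Here we prove a lower bound valid for every protocol, and construct a protocol that attains it for large $L$. The true optimum has twice the decay exponent of the first-visit one, and it can only be reached by leaving the supply almost untouched. We state the results first and give complete proofs in the End Matter.

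The searcher moves on the sites $0,\dots,L$ and starts at $X_0=0$. Each site carries an amount of cue $c_x\ge0$, initially zero and measured in units of the inverse interaction strength. We allow a background landscape $U_x\in[0,M]$ on the bonds $(x,x+1)$, and define their resistances and conductances by
\begin{equation}
\rho_x=e^{U_x+c_x+c_{x+1}},\qquad w_x=1/\rho_x .
\end{equation}
We set $w_{-1}=0$ and $\pi_x=w_{x-1}+w_x$. At each step the searcher adds an amount $\delta_n\ge0$ to the cue on its site $x$. It then hops to $x+1$ with probability $w_x/\pi_x$, and to $x-1$ otherwise. The origin is thus reflecting. For $U=0$ and $x>0$ the rule reads
\begin{equation}
p_{x\to x\pm1}=\left[1+e^{\pm(c_{x+1}-c_{x-1})}\right]^{-1},
\end{equation}
which is model III of Ref.~\cite{Meyer2026}.

A {\it protocol} chooses $\delta_n$ as an arbitrary, possibly randomized, function of the past. The only constraint is $\sum_n\delta_n\le R$ on every trajectory. This includes first-visit protocols and blind ones, which follow a fixed schedule. We write $T_b$ for the first-passage time to site $b$, and $\bar T^*$ for the infimum of $\E T_L$ over all protocols. Throughout, $\lambda=\ln L$, and $C$ denotes constants that depend only on $M$.\\

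{\it Optimal feedback} -- In a frozen field $c$, the MFPT is the Kramers sum \cite{Redner2001}
\begin{equation}
\label{eq:kramers}
\E T_b=\sum_{x<b}\rho_x(c)V_x(c),\qquad V_x(c)=\sum_{y\le x}\pi_y(c).
\end{equation}
Cue lowers the volumes $V_x$ but raises the resistances $\rho_x$, and the terms of the sum compete for the same supply. Feedback removes both difficulties. With $|h|=\sum_y h_y$, let
\begin{equation}
\label{eq:Lambda}
A_x=\min_{h\ge0,\ |h|\le R}V_x(h),\qquad
\Lambda_b=\sum_{x<b}e^{U_x}A_x .
\end{equation}
In $\Lambda_b$, every resistance has its bare value and every volume is minimized with the entire supply.

\medskip
\noindent{\bf Theorem 1.} {\it Let $L\ge2$, $R\ge0$ and $0\le U_x\le M$.

(a) Every protocol satisfies $\E T_b\ge\Lambda_b$ for all $b\le L$.

(b) There is a single protocol for which
\begin{equation}
\label{eq:upper}
\E T_b\le\left(1+\frac C\lambda\right)\Lambda_b+CL\lambda^6
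\quad\text{for all } b\le L .
\end{equation}}

Suppose that $U_x=u(x/L)$ with $u$ continuous, and that $R/L\to r>0$. Theorem 1 then gives
\begin{equation}
\label{eq:continuum}
\frac{\bar T^*}{L^2}\to2\int_0^1\!ds\,e^{u(s)}\!\int_0^s\!dt\,e^{-\max\{u(t),\mu(s)\}},
\end{equation}
where the level $\mu(s)$ is fixed by $\int_0^s[\mu(s)-u(t)]_+\,dt=2r$. Filling a well up to a level is a familiar way to speed up an escape \cite{Grubmuller1995,McCarty2015}. The new feature of Eq.~(\ref{eq:continuum}) is that each point $s$ has its own level, while the factor $e^{u(s)}$ is not raised at all.

In a flat landscape, $\Lambda_L$ differs from $2E_3(2R/L)L^2$ by at most $3L$ for every $R$, where $E_n(v)=\int_1^\infty e^{-vt}t^{-n}dt$. Hence
\begin{equation}
\label{eq:flat}
\frac{\bar T^*}{L^2}\to2\int_0^1 s\,e^{-2r/s}\,ds=2E_3(2r).
\end{equation}
This equals $1$ at $r=0$, is about $0.060$ at $r=1$, and behaves as $e^{-2r}/r$ for large $r$. The gain over first-visit protocols therefore grows exponentially with the supply. As Theorem 1 is uniform in $R$, it also covers the two ends of the range. A supply $R=o(L)$ is useless at leading order, whatever the protocol. A supply $R=\alpha L\ln L$ gives
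\begin{equation}
\bar T^*=L^{\max\{2-2\alpha,\,1\}+o(1)},
\end{equation}
so the ballistic exponent is reached at $\alpha=1/2$.

The protocol in part (b) does not depend on $b$. If the target is drawn from any distribution on $\{1,\dots,L\}$ and is detected only on contact, the optimal search time is therefore the average of $\Lambda_b$, up to the errors in Eq.~(\ref{eq:upper}). To this accuracy, knowing the target position in advance brings no benefit. For a uniformly distributed target and $U=0$, the optimum is asymptotic to $2[E_3(2r)-E_4(2r)]L^2$. In this case even the best first-visit profile had been obtained only numerically \cite{Meyer2026A}.\\

{\it Resource usage} -- Our protocol cuts the segment into blocks of length about $\lambda^6$. When the searcher slips back from the start of its current block, it tries to make two equal deposits $H$ on adjacent sites while moving forward. This leaves a wall of resistance about $e^{2H}$ behind it, although the resistance added in front of it is only of order $e^{H}$. If the searcher keeps retreating, it builds further walls of increasing height.

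These walls cost $o(L)$ in total, so by Theorem 1(a) they cannot lower the MFPT at leading order on their own. A long retreat becomes very unlikely, but it leaves the searcher behind a proportionally large resistance. The walls thus move almost the whole mean into rare events, in which only the time needed to recross that resistance matters. In such an event the searcher can afford to walk back to the origin and spread its nearly intact supply optimally behind the barrier. This rescue is performed at most once on any trajectory, so the same supply serves every term of Eq.~(\ref{eq:Lambda}).

Holding back the supply in this way is unavoidable. Let $Q$ be the total amount deposited before $T_L$.

\medskip
\noindent{\bf Theorem 2.} {\it Fix $M$, and let $L\to\infty$ with $R/L\to r\in(0,\infty)$. For any landscapes with values in $[0,M]$, and any protocols with $\E T_L\le(1+o(1))\bar T^*$,
\begin{equation}
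\E Q/R\to0 .
\end{equation}
The protocol of Theorem 1(b) has $Q\le CL/\lambda^4$ with probability at least $1-CL^{-8}$.}

\medskip
The principle that the budget should be exhausted on arrival \cite{Meyer2026,Meyer2026A} is therefore reversed once general feedback is allowed. The optimal MFPT depends exponentially on a reserve that a typical trajectory never uses.\\

{\it Role of geometry and direction} -- Without cue, reflection at the origin is equivalent to starting in the middle of $\{-L,\dots,L\}$ and leaving through either end. With cue, the two problems are very different, because a searcher caught behind its own wall can now use the other exit. Let $\bar T^*_{\leftrightarrow}$ be the optimal mean exit time.

\medskip
\noindent{\bf Theorem 3.} {\it For $U=0$, $L\ge2$ and $R\ge0$,
\begin{equation}
\frac{L^2}{C(1+R)}\le\bar T^*_{\leftrightarrow}\le\frac{C\lambda^2L^2}{1+R}+CL\lambda^6 .
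\end{equation}}

A supply much larger than $\ln^2L$ already gives a diverging speed-up here. The need for a supply of order $L$ in Eq.~(\ref{eq:flat}) comes from the dead end.

The benefit of feedback also depends on the resource. Consider the directional flags of model II in Ref.~\cite{Meyer2026}. With $f_x$ flags on the bond $(x-1,x)$, the searcher at $x$ hops right with probability $1/2$, hops left with probability $(1-p)^{f_x}/2$, and otherwise stays. It can add flags to that bond while it is at $x$.

\medskip
\noindent{\bf Proposition 4.} {\it On the segment with a reflecting origin and a supply of $N$ flags, no feedback protocol has a smaller MFPT than the best first-visit protocol.}

\medskip
For flags, the restriction to first-visit protocols in Ref.~\cite{Meyer2026} thus loses nothing.\\

{\it Outlook} -- Theorem 1 gives the limit on what a finite supply of repulsive cue can achieve in this one-dimensional model, and shows that the limit is asymptotically attained. The lower bound holds at every size. The upper bound is informative only for very large $L$, and we have not optimized its logarithmic factors. Our protocol uses single deposits of order $\ln L$ and cue profiles that vary on the lattice scale. It also has a very heavy tail of search times, so a constraint on gradients or on the variance could change the optimum. Blind protocols obey Theorem 1(a), but we do not know how closely they can approach it.

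\begin{center}{\bf End Matter}\end{center}

{\it Preliminaries} -- Consider a quantity $F=\sum_{y=X}^{b-1}\rho_yJ_y$, where $X$ is the current position and the $J_y$ depend only on the field. Set $J_{-1}=0$. A hop from $x<b$ changes $F$ on average by
\begin{equation}
\label{eq:drift}
\frac{J_{x-1}-J_x}{\pi_x}.
\end{equation}
For $J\equiv1$, this says that the resistance ahead of the searcher is a martingale under hops away from the origin. Its use in adaptively changing environments goes back to Refs.~\cite{Davis1990,Amir2020}. Since $c_x\le R$, all our potentials are bounded and all allowed hops have probabilities bounded below. Exit times therefore have finite means, and optional stopping applies.

Taking $J_y=V_y$ shows that in a frozen field the mean time from $x$ to $x+1$ is $\rho_xV_x$. We always have $\rho_x\ge1$ and $\pi_x\le2$. The following bound results, in either direction.

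(F) In a frozen field on a segment with $n$ bonds and reflecting ends, the mean time from one site to another is at most $2n$ times the total resistance between them. Stopping the walk at an exit can only shorten this time.

For $x\ge1$, the ratio $V_x(h)/V_x(0)$ is an average of the numbers $e^{-h_y-h_{y+1}}$ with weights at most $e^M/x$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
A_x\ge V_x(0)\,e^{-2e^MR/x},\qquad V_x(0)\ge2xe^{-M}.
\end{equation}
Also, $A_x$ is nondecreasing in $x$ and at most $2L$.\\

{\it Proof of Theorem 1(a)} -- For a field with $|c|\le R$, define the smallest volume that is still attainable,
\begin{equation}
A_x(c)=\min\{V_x(h):h\ge c,\ |h|\le R\},
\end{equation}
and set $A_{-1}(c)=0$. Then $A_x(0)=A_x$. A deposit shrinks the admissible set, so it cannot decrease $A_x(c)$. If $h$ is a minimizer for $A_{x-1}(c)$, then $\pi_x(h)\le\pi_x(c)$, and so
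\begin{equation}
\label{eq:sub}
A_x(c)\le A_{x-1}(c)+\pi_x(c).
\end{equation}
Let $\Phi=\sum_{y=X}^{b-1}\rho_y(c)A_y(c)$. It starts at $\Lambda_b$ and vanishes at $T_b$. By Eqs.~(\ref{eq:drift}) and (\ref{eq:sub}), a hop lowers it on average by at most $1$. A deposit lowers none of its terms. If $G\ge0$ is the total increase of $\Phi$ due to deposits before $T_b$, optional stopping gives
\begin{equation}
\label{eq:gap}
\E T_b\ge\Lambda_b+\E G .
\end{equation}
This proves part (a).\\

{\it Guarding a block} -- From now on $L$ is larger than a constant depending on $M$. For smaller $L$, the upper bounds hold without any deposit if $C$ is large enough. Set
\begin{equation}
K=L^9,\quad m=\lceil2(1+e^M)\ln K\rceil,\quad D=2m\ln K,
\end{equation}
so that $m\le C\lambda$ and $D\le C\lambda^2$. Let $\ell$ be an integer with $\lambda^6\le\ell\le L$. In particular, $\ell\ge3m+5$.

Suppose that the searcher is at $z$, and that the sites $z-\ell,\dots,z+\ell$ belong to the lattice and carry no cue. Define
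\begin{equation}
S=\sum_{x=X}^{z+\ell-1}\rho_x,\qquad y_i=z-3i\quad(1\le i\le m+1).
\end{equation}
The initial value of $S$ is $B_0=\sum_{x=z}^{z+\ell-1}e^{U_x}$. The {\it guard} at $z$ is the following rule. On first reaching $y_i$, let $B_i$ be the current value of $S$.

(i) If $B_i\ge K$ or $i=m+1$, raise an {\it alarm}.

(ii) Otherwise perform trial $i$: deposit $H_i=\frac23\ln B_i$ at $y_i$ and, if the very next hop is to the right, deposit $H_i$ at $y_i+1$ as well.

The guard ends at an alarm or on arrival at $z+\ell$, and it consumes at most $D$. We set $B_i=0$ if the guard ends before $y_i$ is reached. Let $B$ be the value of $S$ when the guard ends, so that $B=0$ if there is no alarm.

\medskip
\noindent{\bf Lemma.} {\it Conditionally on the past at the start of the guard,
\begin{align}
\E B&\le(1+C/\lambda)B_0,\label{eq:g1}\\
\Prob(\mathrm{alarm})&\le C\ell/K,\label{eq:g2}\\
\E(\mathrm{duration})&\le C\ell^2,\label{eq:g3}\\
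\E\big(\text{\rm increase of }\textstyle\sum_x\rho_x\big)&\le C\lambda\ell K^{1/3}.\label{eq:g4}
\end{align}}

{\it Proof.} Trial $i$ changes only $\rho_{y_i-1}$, $\rho_{y_i}$ and $\rho_{y_i+1}$, which have their bare values when it begins. Each of its deposits raises $S$ only through the bond immediately ahead of the searcher, and that bond is bare until then. The trial therefore adds at most $2e^MB_i^{2/3}$ to $S$. As $B_i\ge\ell$, this is at most $\eta B_i$, where $\eta=2e^M\ell^{-1/3}$ satisfies $\eta m\le C/\lambda$.

Hops preserve the mean of $S$. Thus $\E B_1=B_0$, and when trial $i$ is performed the conditional mean of $B_{i+1}$ is at most $(1+\eta)B_i$. It follows that $\E B$ and all the $\E B_i$ are at most $(1+\eta)^mB_0$. This proves Eq.~(\ref{eq:g1}), and also gives $\sum_i\E B_i\le Cm\ell$.

In a trial, both neighbors of $y_i$ are free of cue, so the hop is to the right with probability at least $1/(1+e^M)$. After the second deposit, $S\le2B_i$ and $\rho_{y_i}\ge B_i^{4/3}$. By the martingale property, the searcher then reaches $y_{i+1}$ during the guard with probability at most $2B_i^{-1/3}\le1/2$. Hence $y_{m+1}$ is reached with probability at most
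\begin{equation*}
\left[1-\frac1{2(1+e^M)}\right]^m\le\frac1K .
\end{equation*}
Any other alarm requires $B\ge K$, which has probability at most $\E B/K$. This proves Eq.~(\ref{eq:g2}).

For the duration, use Eq.~(\ref{eq:drift}) with $b=z+\ell$ and $J_x=2(x-y_{m+1})\le4\ell$. This potential is nonnegative during the guard, and a hop lowers it on average by $2/\pi_x\ge1$. The mean duration is at most its initial value plus its mean increase through deposits. This is at most $4\ell(B_0+\eta\sum_i\E B_i)\le C\ell^2$.

Finally, trial $i$ requires $B_i<K$, so it raises the total resistance by at most $3e^MB_i^{4/3}\le3e^MK^{1/3}B_i$. Summing over $i$ gives Eq.~(\ref{eq:g4}).\hfill$\square$\\

{\it Proof of Theorem 1(b)} -- Take $\ell=\lceil\lambda^6\rceil$. Call $z=j\ell$ a {\it station} if $j\ge2$, $(j+1)\ell\le L$ and $jD\le R$. Until an alarm occurs, the searcher runs the guard on first reaching each station, and deposits nothing else. The guard at $z$ deposits only on sites up to $z-2$, so each guard starts with the cue-free sites that it needs. The condition $jD\le R$ ensures that the guards respect the budget.

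Suppose that an alarm occurs at site $a$ during the guard at $z=j\ell$. Put $z'=z-\ell$, so that $a\ge z'+2$. Let $h^*$ be a minimizer for $A_{z'}$ supported on $\{0,\dots,z'+1\}$, and set
\begin{equation}
\theta=jD/R,\qquad h_y=\min\{(1-\theta)h^*_y,\lambda\}.
\end{equation}
After the alarm, the searcher deposits $h_y$ at its first subsequent visit to each site $y\le z'+1$, and nothing else. This is affordable because $|h|\le R-jD$. The protocol is now fully defined, and it does not involve $b$.

We first check that $h$ is nearly optimal. A bond with an endpoint capped at $\lambda$ has conductance at most $1/L$, so the cap adds at most $2$ to the volume. H\"older's inequality and Eq.~(\ref{eq:jensen}) give
\begin{align}
V_{z'}(h)&\le A_{z'}^{1-\theta}V_{z'}(0)^\theta+2
\le A_{z'}e^{2e^MjD/z'}+2\nonumber\\
&\le(1+C\lambda^{-4})A_{z'}+2,\label{eq:fill}
\end{align}
where we used $z'\ge j\ell/2$.

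Next we bound the time from the alarm to $T_L$. Let $Z$ be the total resistance of the segment at the start of this guard. The guard has changed no $\rho_x$ with $x<a$ or $x\ge z+\ell$. The deposits $h$ multiply each of these by at most $L^2$. They do not change the remaining resistances, whose sum is $B$.

Until the searcher hits $0$ or $L$, the field is frozen between its successive new minima. Applying (F) to each passage from a new minimum $y$ to $y-1$, this stage lasts on average at most $2L^3Z$. If the searcher reaches $0$, the field is frozen after its deposit there, and satisfies $c\ge h$. We can then use Eq.~(\ref{eq:kramers}). The bonds with $x<a$ or $x\ge z+\ell$ contribute at most $2L^3Z$. On the others, $V_x(c)\le V_{z'}(h)+4\ell$. Given the history up to the alarm, the mean remaining time is therefore at most
\begin{equation}
\label{eq:rescue}
4L^3Z+B\,[V_{z'}(h)+4\ell].
\end{equation}

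Set $Z=0$ for a guard that is never started. Summing Eq.~(\ref{eq:g4}) over earlier guards gives $\E Z\le C\lambda L^4$. Since $Z$ is known when the guard starts, we may combine this with Eq.~(\ref{eq:g2}). The first term of Eq.~(\ref{eq:rescue}), summed over all stations, then contributes at most
\begin{equation}
\label{eq:negligible}
\frac L\ell\cdot\frac{C\ell}{L^9}\cdot4L^3\cdot C\lambda L^4\le C .
\end{equation}
By Eqs.~(\ref{eq:g1}), (\ref{eq:g3}) and (\ref{eq:fill}), and since $A_{z'}\le A_x$ for $x\ge z$, the duration of the guard at $z$ and the second term of Eq.~(\ref{eq:rescue}) together contribute at most
\begin{equation}
\label{eq:block}
(1+C/\lambda)\sum_{x=z}^{z+\ell-1}e^{U_x}A_x+C\ell^2 .
\end{equation}

It remains to treat the bonds $x$ that lie in no station's block $[z,z+\ell)$. If there has been no alarm, the first passage from $x$ to $x+1$ takes place in a frozen field with $\rho_x=e^{U_x}$. Its mean duration is at most $e^{U_x}V_x(0)$. The bonds with $x<2\ell$ or $x\ge L-\ell$ thus cost at most $C\ell L$ in total. Each of the others satisfies $x\ge j\ell$ for some $j$ with $jD>R$. Then $R/x<D/\ell$, and Eq.~(\ref{eq:jensen}) gives $V_x(0)\le(1+C\lambda^{-4})A_x$.

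To bound $\E T_b$, we add these contributions for $x<b$, the terms (\ref{eq:block}) for the stations $z<b$, and the term (\ref{eq:negligible}). The last block extends beyond $b$ by at most $\ell$ bonds, which costs at most $C\ell L$. The total is at most $(1+C/\lambda)\Lambda_b+C\ell L$, as claimed.\\

{\it Evaluation of $\Lambda_L$} -- For $U=0$, let $\varphi(x)=2xe^{-2R/x}$, with $\varphi(0)=0$. Jensen's inequality gives $A_x\ge\varphi(x)$. Spreading the supply evenly on $\{0,\dots,x\}$ gives $A_x\le\varphi(x+1)+1$. As $\varphi$ is increasing and $\varphi(L)\le2L$, the sum $\Lambda_L$ is within $3L$ of $\int_0^L\varphi=2E_3(2R/L)L^2$.

For Eq.~(\ref{eq:continuum}), let $x/L\to s>0$ and $\mu=\mu(s)$. By convexity, for $g\ge0$,
\begin{equation*}
e^{-U_y-g}\ge e^{-\max\{U_y,\mu\}}-e^{-\mu}\big(g-[\mu-U_y]_+\big).
\end{equation*}
Take $g=h_y+h_{y+1}$ and sum over $y<x$. These values of $g$ add up to at most $2R$, so the lower limit of $A_x/L$ is at least $2\int_0^se^{-\max\{u,\mu\}}dt$. The choice $h_y=(1-o(1))[\mu-U_y]_+/2$ for $y\le x$ attains this value. Dominated convergence gives the limit of $\Lambda_L/L^2$, and Theorem 1 transfers it to $\bar T^*/L^2$.\\

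{\it Proof of Theorem 2} -- Theorem 1 gives $\E T_L\le\Lambda_L+o(L^2)$, so $\E G=o(L^2)$ in Eq.~(\ref{eq:gap}) with $b=L$. Fix $0<\epsilon<1/2$ and write $Q=Q_-+Q_+$, where $Q_-$ is the amount deposited on the sites $x<\epsilon L$. By Eq.~(\ref{eq:jensen}), there is $\kappa(\epsilon)>0$, independent of $L$, such that $A_x\ge\kappa(\epsilon)L$ for $x\ge\epsilon L$. A deposit $\delta$ at $x$ raises $\Phi$ by at least $(e^\delta-1)A_x\ge\delta A_x$. Thus $G\ge\kappa(\epsilon)LQ_+$, and $\E Q_+=o(L)$.

To control $Q_-$, we use two properties of $A_y(c)$. First, a deposit $\delta$ raises it by at most $4\delta$. Indeed, the deposit can be paid for by removing at most $\delta$ from the unspent part $h-c$ of a minimizer, and $|\partial V_y/\partial h_x|\le4$.

Second, let $c$ be the final field and $h\ge c$ a minimizer for $A_y(c)$. Remove all of $h$ from the sites $x<\epsilon L$. This frees at least $Q_-$ and raises $V_y$ by at most $2\epsilon L+2$. Now spread $Q_-$ evenly over all sites, which multiplies every conductance by at most $e^{-Q_-/L}$. The new field is admissible in the definition of $A_y$, so
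\begin{equation}
A_y(c)\ge(1+Q_-/L)A_y-2\epsilon L-2 .
\end{equation}

For each $y\ge L/2$, the deposits made at $x<\epsilon L$ have therefore raised $A_y(c)$ by at least
\begin{equation*}
\kappa(1/2)\,Q_--2\epsilon L-2-4Q_+ .
\end{equation*}
During these deposits, the term with index $y$ is present in $\Phi$, with $\rho_y\ge1$. Summing over $L/2\le y<L$ and using $\E G=o(L^2)$, we get $\kappa(1/2)\,\E Q_-\le2\epsilon L+o(L)$. Since $\epsilon$ is arbitrary, $\E Q=o(L)$.

For the last claim, Eq.~(\ref{eq:g2}) shows that our protocol raises an alarm with probability at most $CL/K$. Without an alarm, it uses at most $DL/\ell\le CL/\lambda^4$.\\

{\it Proof of Theorem 3} -- Depositing nothing gives the time $L^2$. For the upper bound we may therefore assume that $R\ge1$ and that $\ell=\lceil\max\{\lambda^6,DL/R\}\rceil$ is at most $L$. Run the guard at $z=0,\ell,2\ell,\dots$ as long as $z+\ell\le L$, and stop depositing after an alarm. This consumes at most $DL/\ell\le R$. The guards last at most $C\ell L$ on average, and so does the final unguarded stretch, by (F). After an alarm, the resistance between the searcher and $-L$ is at most $Z$, the total resistance at the start of that guard. By (F), the mean remaining time is at most $4LZ$. As in Eq.~(\ref{eq:negligible}), alarms contribute at most $C$. The total is at most $C\ell L$.

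For the lower bound, let $n=\lceil4(1+R)\rceil$ and $k=\lfloor L/(3n)\rfloor$. If $k<12$, the claim follows because any exit takes at least $L$ steps. Otherwise, for $j=1,\dots,n$, consider the first time at which $|X|=(3j-2)k$. The $j$th {\it window} consists of the sites within distance $k$ of that position. Windows are disjoint, and the searcher reaches an end of each one before the next is defined. Call a window {\it heavy} once it holds more than one unit of cue. At most $R$ windows ever become heavy.

While a window is not heavy, its bonds have resistances in $[1,e]$, and their total excess over $1$ is at most $2e$. The signed resistance from its center to the searcher is then a martingale with steps at most $e$, plus a deposit term of size at most $2e$. Reaching an end requires the martingale to reach $k-2e\ge k/2$ in absolute value. By Kolmogorov's inequality, the probability that this happens within $t=\lfloor k^2/60\rfloor$ steps, and before the window becomes heavy, is at most $4e^2t/k^2\le1/2$. The mean number of windows that hold the searcher for at least $t$ steps is thus at least $n/2-R\ge n/4$. Hence $\bar T^*_\leftrightarrow\ge nt/4\ge L^2/[C(1+R)]$.\\

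{\it Proof of Proposition 4} -- With frozen flags, the mean time from $x$ to $x+1$ obeys $t_x=2+(1-p)^{f_x}t_{x-1}$, so it depends only on $f_1,\dots,f_x$. A step lowers $\sum_{y=X}^{L-1}t_y$ on average by exactly $1$. A flag placed at $X$ leaves $t_y$ unchanged for $y<X$. It therefore changes this sum by the same amount as it changes $\sum_{y=0}^{L-1}t_y$. These changes telescope, and optional stopping gives
\begin{equation}
\E T_L=\E\sum_{y=0}^{L-1}t_y(f^{\rm final}).
\end{equation}
The right side is at least the minimum of the sum over all arrangements of at most $N$ flags. Placing a minimizing arrangement at first visits attains that value.

\end{document}
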